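# Minimax Width of Confidence Bands for Agreement Under Equicorrelated Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement among $m$ analyses can be summarized by the length of the shortest interval holding a given weight of their population effects. Chatterjee (2026) obtains confidence bands for this profile by projecting a region for all pairwise contrasts. We determine how far their worst-case width can be reduced when the errors are Gaussian, with independent components of known variance $\sigma^2$ and an optional common component. In units of $\sigma(\log m)^{1/2}$, the projected band has limiting width $\sqrt{32}$. With equal weights, the smallest limiting width over all procedures is $2+2\sqrt2$ for the whole profile and $\sqrt{12}$ for one fixed retained fraction between zero and one. We also find the constant for every retained number of analyses, with phase transitions when $m^{2/3}$ are retained or discarded. For distinct but nearly equal weights no reduction is possible: the projected band is exactly minimax for every $m$.

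## 1. Introduction

Suppose that a study reports many estimates of related effects, and a reader asks how closely half of the underlying effects agree. One answer is to bound every pairwise difference and work out what those bounds imply. But there are $m(m-1)/2$ differences, and with equal weights the entire agreement profile has only $m-1$ nontrivial entries. Must we pay for all the comparisons? If not, what is the correct price?

The profile and its projection bands are due to Chatterjee (2026). That paper finds the exact extremes of the profile over a contrast region and bounds the resulting width. It expressly makes no claim of optimality among confidence procedures. We settle the question of worst-case width, including the leading constant, for independent or positively equicorrelated Gaussian errors of equal variance.

For a sample from a distribution, the length of the shortest interval is studied by Grübel (1988) and Einmahl et al. (2010). Our target depends on unknown means, so it is closer to the nonsmooth functionals of Lepski et al. (1999) and Cai and Low (2011), whose method of comparing two priors we use. Zrnic and Fithian (2024) and Kim and Ramdas (2025) treat inference on the best of many means. Su (2027) studies the optimal width of simultaneous intervals for the means themselves, under unknown covariance and non-Gaussian sampling. None of these works gives a minimax constant for the agreement profile.

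Two sources of error compete. A large cluster of effects can conceal an outlying member, and a large number of candidate intervals allows one of them to look short by chance. Clusters use up analyses, so both sources cannot be maximal together. Balancing them gives the constant $\sqrt{12}$. For the whole profile there is a further obstruction: two groups of about $m^{1/2}$ clusters can be arranged so that every pair of clusters determines its own entry. This gives $2+2\sqrt2$, and the hardest part of the paper is to show that no configuration is worse.

## 2. The minimax width

Let $\theta\in\mathbb R^m$, $m\ge2$, be the population effects, with positive weights $w_i$ summing to one. For $0<q\le1$ the target is
$$R_q(\theta)=\min_{S:\,w(S)\ge q}\ \max_{i,j\in S}(\theta_j-\theta_i),\qquad w(S)=\sum_{i\in S}w_i .$$
We observe $X=\theta+G$, where $G\sim N_m(0,V)$ and $V$ is known. Except in Proposition 1, we assume
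$$V=\sigma^2I_m+\omega\mathbf 1\mathbf 1^\top,\qquad \sigma>0,\quad \omega\ge0. \tag{1}$$

A band is a family of closed intervals, possibly randomized, that covers all the $R_q(\theta)$ simultaneously with probability at least $1-\alpha$ for every $\theta$. Its width is the supremum of the interval lengths over $q$ and over the data. This is the quantity bounded in Proposition 4 of Chatterjee (2026). Let $W_m$ be the infimum of the width over all bands. With equal weights, let $W_{m,k}$ be the corresponding infimum when only $R_{k/m}(\theta)$ must be covered.

Let $\varrho$ be the $(1-\alpha)$ quantile of $\max_iG_i-\min_iG_i$. This range bounds $|R_q(X)-R_q(\theta)|$, so $W_m\le2\varrho$. Under (1), the Gaussian maxT region used by Chatterjee consists, up to translation, of the vectors $x$ for which $x-X$ has range at most $\varrho$. With equal weights its sharp projection has width exactly $2\varrho$ at each $q=k/m$, $k\ge2$. To see this, take widely separated estimates with a clearly shortest block, and move its two ends inward or outward by $\varrho/2$. For fixed $\alpha$,
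$$2\varrho=\{\sqrt{32}+o(1)\}\,\sigma(\log m)^{1/2}. \tag{2}$$

**Proposition 1 (Distinct weights).** *Suppose the weights are distinct and $\max_iw_i/\min_iw_i<1+1/m$. Then $W_m=2\varrho$ for every $m\ge2$, every $0<\alpha<1$ and every covariance $V$. In particular, under (1) the projected maxT band is exactly minimax.*

The reason is that, on an open cone of effects, every pairwise contrast appears as an entry of the profile. Equal weights merge these entries and leave room for improvement. The weights are equal in Sections 3 and 4.

## 3. A single retained weight

Write $Y_1\le\dots\le Y_m$ for the ordered estimates. Put $\xi_i=\mathbb E_\theta Y_i$ and $r_h=R_{(h+1)/m}(\theta)$. Both upper bounds start from the elementary fact that no spacing underestimates the target on average.

**Lemma 2 (Mean spacings).** *Under (1), $\xi_j-\xi_i\ge r_{j-i}$ whenever $i<j$.*

To prove this, discard the common error, sort $\theta$, and put $h=j-i$. The variable $Y_j$ is at least the $i$th smallest of $X_{h+1},\dots,X_m$. Since $\theta_{l+h}\ge\theta_l+r_h$, that order statistic is stochastically at least $r_h$ plus the $i$th smallest of $X_1,\dots,X_{m-h}$. The last order statistic is at least $Y_i$.

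**Theorem 3 (One weight).** *Assume (1) and equal weights, and fix $0<\alpha<1/2$. Put $N=m-k+1$ and*
$$\Delta_{m,k}=\max_{M=1,\dots,k}\Big[(8\log M)^{1/2}+2\{\log(1+N/M)\}^{1/2}\Big].$$
*Then $W_{m,k}=\{1+o(1)\}\sigma\Delta_{m,k}$ as $m\to\infty$, uniformly in $2\le k\le m$.*

Maximizing over $M$ gives the following limits.

| Retained number | Limit of $W_{m,k}/\{\sigma(\log m)^{1/2}\}$ |
|---|---|
| $k=m^{a+o(1)}$, $0\le a\le2/3$ | $\sqrt{8a}+2\sqrt{1-a}$ |
| $k\ge m^{2/3}$ and $N=m^{1-o(1)}$ | $\sqrt{12}$ |
| $k\ge m/2$ and $N=m^{b+o(1)}$, $0\le b\le1$ | $\sqrt{\max(8,12b)}$ |

At any fixed fraction in $(0,1)$, the width (2) can therefore be multiplied by $(3/8)^{1/2}\approx0.612$, and asymptotically by nothing smaller. Half weight is harder than full weight, for which the constant is $\sqrt8$.

The interval that achieves this is explicit. Put $\tau=\sigma(2\log m)^{1/2}$ and
$$\widehat M_i=\#\{l:|Y_l-Y_i|\le3\tau\},\qquad p_i=2\sigma\{\log(1+N/\widehat M_i)\}^{1/2}.$$
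For a small fixed $\eta>0$, define
$$U=\min_{j-i\ge k-1}\{Y_j-Y_i+\min(p_i,p_j)\}+2\eta\tau. \tag{3}$$
We show that $[U-\sigma\Delta_{m,k}-4\eta\tau,\ U]$ has coverage tending to one, uniformly in $\theta$ and $k$. A block ending in a crowded location receives a small penalty, because there are few such locations. The additive correction is in the spirit of Dümbgen and Spokoiny (2001), with the local number of estimates taking the place of scale.

## 4. Simultaneous inference

**Theorem 4 (The whole profile).** *Assume (1) and equal weights, and fix $0<\alpha<1$. Then, as $m\to\infty$,*
$$W_m=\{2+2\sqrt2+o(1)\}\,\sigma(\log m)^{1/2}.$$
*With any larger constant, simultaneous coverage can tend to one uniformly in $\theta$. With any smaller constant, the worst-case simultaneous coverage of every procedure tends to zero.*

The best factor by which (2) can be multiplied is thus $(2+\sqrt2)/4\approx0.854$.

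The following configuration gives the lower bound. Let $n=\lfloor m^{1/2}/2\rfloor$ and $M=n+1$, and take $L>2\delta>0$. For $1\le i,j\le n$, place $M$ effects at $-iML$ and $M+1$ effects at $j(M+1)L$. Place the remaining $m_0$ effects at zero; for large $m$, $m_0\ge n(M+1)$. To *mark* a cluster, move one of its members away from zero by $\delta$. Let $\beta_i,\beta'_j\in\{0,1\}$ record the marks on the left and right. For $k_{ij}=m_0+iM+j(M+1)$,
$$R_{k_{ij}/m}(\theta)=L(k_{ij}-m_0)+\delta(\beta_i+\beta'_j). \tag{4}$$

Indeed, a set of at least $k_{ij}$ effects cannot lie strictly on one side of zero. Let $i',j'\in\{0,\dots,n\}$ index the outermost clusters that it meets, with zero meaning none. Then $k_{i'j'}\ge k_{ij}$, and the diameter of the set is at least $L(k_{i'j'}-m_0)$. Strict inequality costs at least $L>2\delta$. Equality forces $M$ to divide $j-j'$, so $(i',j')=(i,j)$ and the set is the entire block. This proves (4).

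A band narrower than $2\delta$ must therefore say something correct about every pair of marks. Some marks remain ambiguous until $\delta$ reaches about $\sigma\{(2\log m)^{1/2}+(2\log n)^{1/2}\}$. This is the familiar boundary for exact support recovery (Butucea et al., 2018).

The upper bound comes from test inversion. Union bounds over the ends of blocks, conditions (C2) and (C4) in the Appendix, give only $\sqrt{24}\approx4.899$. To reach $2+2\sqrt2\approx4.828$, we count the nearly optimal blocks that share an end. If that end lies much further inward under a rival configuration, all these blocks become unusually short. The profile has only $m-1$ nontrivial entries, so few ends can have this property, and their errors can be bounded more tightly.

## 5. Discussion

Under (1), projection has the right order of width, and its loss is known exactly for equal and for distinct, nearly equal weights. The comparison concerns worst-case width. Theorems 3 and 4 are first-order statements as $m$ grows, and do not quantify the gain for a handful of analyses. The bound (3) can be computed in $O(m^2)$ operations, but we claim no efficient algorithm for the band in Theorem 4. Lemma 2 uses exchangeability of the errors, and we leave open the equal-weight constants for other covariances.

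## Appendix: Proofs

### A.1. Distinct weights

*Proof of Proposition 1.* Label the analyses so that the weights increase, and order the blocks $\{i,\dots,j\}$ first by size and then by $i$. The assumption on the weights makes block weight strictly increasing in this order. At $\theta_i=i+i^2/(2m^2)$, the lengths of the blocks with $i<j$ increase strictly in the same order. Hence $R_{w_i+\dots+w_j}(\theta)=\theta_j-\theta_i$ for all $i<j$ near this vector. By scaling, these identities hold on balls $\mathcal B$ of arbitrarily large radius.

Given data $x$ and any auxiliary randomization, a band of width at most $2t$ confines each contrast to an interval. Let $\mathcal K(x)$ be the resulting convex set. Every vector in $\{\mathcal K(x)-\mathcal K(x)\}/2$ has range at most $t$. As in Anderson (1955), symmetry and log-concavity of the Gaussian law give
$$\mathbb P\{x-G\in\mathcal K(x)\}\le\mathbb P(\max_iG_i-\min_iG_i\le t)=:\pi_t .$$
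After substituting $x=\theta+G$, the average coverage over $\mathcal B$ is at most
$$\frac1{|\mathcal B|}\int\mathbb P\{x-G\in\mathcal K(x)\cap\mathcal B\}\,dx\le\pi_t+\frac1{|\mathcal B|}\int_{\mathcal B^c}\mathbb P(x-G\in\mathcal B)\,dx .$$
The last term vanishes as the radius grows. Thus $\pi_t\ge1-\alpha$ and $t\ge\varrho$. ∎

### A.2. Conventions and tail bounds

We may take $\omega=0$. A procedure valid at $\omega=0$ remains valid at $\omega>0$, by conditioning on the common error. In the other direction, one can add an artificial common error.

For lower bounds we take $\sigma=1$. For upper bounds we rescale so that $\tau=1$, sort $\theta$, and write $\lg$ for the logarithm to base $m$. We fix $0<\eta<1/200$. Constants $C$ depend only on $\eta$, and $m$ is large in terms of $\eta$. All bounds are uniform in $\theta$.

Sorting is 1-Lipschitz in the Euclidean and maximum norms. Hence, with probability tending to one,
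$$\max_j|Y_j-\theta_j|\le\max_j|X_j-\theta_j|\le1. \tag{5}$$
Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives, for every $\lambda$-Lipschitz $f$ and $u\ge0$,
$$\mathbb P\{f(Y)-\mathbb Ef(Y)>\lambda u\}\le m^{-u^2}. \tag{6}$$

Let $M_j=\#\{l:|\theta_l-\theta_j|\le1\}$. For $v\ge0$,
$$\mathbb P(Y_j>\theta_j+v)\le\sum_{l\le j}\mathbb P(X_l>\theta_j+v)\le\tfrac12\{M_jm^{-v^2}+m^{1-(1+v)^2}\}\le M_jm^{-v^2}. \tag{7}$$
The lower tail obeys the same bound. For $i<j$, no observation is both below $\theta_i$ and above $\theta_j$. Summing over pairs of distinct observations gives, for $v,v'\ge0$,
$$\mathbb P(Y_i<\theta_i-v,\ Y_j>\theta_j+v')\le M_iM_jm^{-v^2-v'^2}. \tag{8}$$
Integrating the one-sided tails gives
$$|\xi_j-\theta_j|\le(\lg M_j)^{1/2}+\eta\le2. \tag{9}$$

### A.3. One weight

*Proof of the upper bound in Theorem 3.* Put $h=k-1$, so that $p_i=\{2\lg(1+N/\widehat M_i)\}^{1/2}$ in the present units. We first show that $U\ge r_h$ with probability tending to one. By reflection, it suffices to show this for the event
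$$Y_{i+h}-Y_i+p_i+2\eta\ge r_h\quad\text{for all }i\le N. \tag{10}$$

Group the ranks $i\le N$ by $\lfloor\xi_i/\eta\rfloor$. In a group with first rank $f$ and last rank $l$, every $Y_{i+h}-Y_i$ is at least $Y_{f+h}-Y_l$. This variable is $\sqrt2$-Lipschitz, and its mean is at least $r_h-\eta$ by Lemma 2. On (5), inequality (9) gives $\widehat M_i\le M_f^+:=\#\{t:|\theta_t-\theta_f|\le10\}$ throughout the group. By (6), the probability that (5) holds and (10) fails in this group is at most
$$m^{-\eta^2/2}\min(1,M_f^+/N).$$
At most $C$ groups have $\theta_f\ge\theta_N-10$. For the others, $M_f^+$ counts only ranks below $N$, and each rank is counted by at most $C$ groups. The sum over groups is therefore at most $Cm^{-\eta^2/2}$.

Next take an optimal block of $k$ effects. For each of its two ends, count the block members within distance one, and let $M\le k$ be the larger count. Let $Y_i,Y_j$ be the smallest and largest observations from this block, so $j-i\ge h$. The calculation in (7) shows that
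$$Y_j-Y_i\le r_h+2(\lg M)^{1/2}+2\eta$$
with probability at least $1-2m^{-\eta^2}$. On (5), $\max(\widehat M_i,\widehat M_j)\ge M$. Thus $U\le r_h+\sigma\Delta_{m,k}+4\eta$. Since $\max(k,N)\ge m/2$, the quantity $\sigma\Delta_{m,k}$ is bounded away from zero in these units. As $\eta$ is arbitrary, the upper bound follows. ∎

For the lower bound we use a standard truncation argument from sparse detection (Ingster, 1997). Compare $n$ independent draws from $F_1$ with the same sample in which one uniformly chosen draw comes instead from $F_0$, where $F_0\ll F_1$. Then
$$n^{-1}\,dF_0/dF_1\to0\ \text{in }F_0\text{-probability}\quad\Longrightarrow\quad\text{total variation distance}\to0. \tag{11}$$
Indeed, the likelihood ratio is an average of $n$ independent ratios. Delete each term exceeding $\epsilon n$. Under $F_1^{\otimes n}$, the truncated average has mean $1-o(1)$ and variance at most $\epsilon$. The distance is therefore at most $\epsilon^{1/2}+o(1)$.

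*Proof of the lower bound in Theorem 3.* Let $M^*$ attain $\Delta_{m,k}$, and put
$$M=\max(1,\lfloor M^*/2\rfloor)\le k/2,\qquad n_0=\min(\lfloor k/M\rfloor-1,\lceil N/M\rceil).$$
Take $L>2\delta$. For $l=1,\dots,n_0$, place a pair of clusters, each of size $M$, at $(l-n_0-1)L$ and $lL$. Place $k-(n_0+1)M$ effects at zero. This arrangement uses $k+(n_0-1)M\le\min(2k,m)$ effects.

Any $k$ of these effects meet both sides. The block from left cluster $l$ to right cluster $l'$ has $k+(l'-l)M$ members. So, however the clusters are marked, a shortest block of size $k$ runs between the two clusters of a pair.

Use $\max(1,\lfloor m/(2k)\rfloor)$ widely separated copies of the arrangement, marking outward from the centre of each copy, and isolate all unused effects. The total number $n$ of pairs is at least $\max\{1,N/(12M)\}$, because $\lfloor k/M\rfloor-1\ge k/(3M)$. Consequently
$$\Delta_{m,k}\le(8\log M)^{1/2}+2(\log n)^{1/2}+O(1).$$

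Under the first prior, mark every cluster at an independently and uniformly chosen member. Under the second, do the same but leave one uniformly chosen pair unmarked. The targets are $(n_0+1)L+2\delta$ and $(n_0+1)L$, respectively.

Given any sequence of values of $k$, pass to a subsequence on which $\lg M\to a$ and $\lg n\to\nu$. Then $a+\nu>0$. For small $\varepsilon>0$, put
$$\delta=(\sqrt{2a}+\sqrt\nu-\varepsilon)(\log m)^{1/2}.$$
Let $z_1,\dots,z_M$ be the observed outward displacements in a cluster. Write $P$ and $Q$ for their laws when it is unmarked and marked. Then
$$\frac{dQ}{dP}=\frac1M\sum_{l=1}^M\exp(\delta z_l-\delta^2/2). \tag{12}$$

If $\nu>0$, take $\varepsilon<\sqrt\nu$. Keeping only the largest term in (12) gives, under $P$,
$$\log\frac{dP}{dQ}\le\tfrac12\{\delta-(2\log M)^{1/2}\}^2+o_P(\log m)=\tfrac12(\sqrt\nu-\varepsilon)^2\log m+o_P(\log m).$$
Thus (11) applies with $F_0=P\otimes P$ and $F_1=Q\otimes Q$.

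If $\nu=0$, then $\delta/(2\log M)^{1/2}$ has a limit below one. Apply (11) to $M$ draws, with $F_0=N(\delta,1)$ and $F_1=N(0,1)$. The distance between $P$ and $Q$ tends to zero, and the distance between the two mixtures is at most twice as large.

In both cases the mixtures are asymptotically indistinguishable. An interval shorter than $2\delta$ cannot contain both targets, so its two average coverages sum to at most $1+o(1)$. This contradicts $\alpha<1/2$. Let $\varepsilon\downarrow0$. ∎

### A.4. The simultaneous lower bound

*Proof of the lower bound in Theorem 4.* In the configuration of Section 4, take $\delta=\gamma(\log m)^{1/2}$ with $1<\gamma<1+\sqrt2$. Mark each cluster independently with probability $1/2$, at a uniformly chosen member. Call a cluster ambiguous if its likelihood ratio (12) lies in $[1,5]$, using $M+1$ in place of $M$ on the right side.

Put $z_0=\delta/2+(\log M)/\delta$. If a moved member is observed in $[z_0,z_0+1/\delta]$, it contributes between $1$ and $e$ to (12). Independently, the other terms sum to at most $2$ with probability at least $1/2$, by Markov's inequality. A cluster is therefore ambiguous with probability at least
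$$\exp\{-(\delta-z_0)^2/2+o(\log m)\}=m^{-(\gamma-1/\gamma)^2/8+o(1)}.$$
Since $0<\gamma-1/\gamma<2$ and $n=m^{1/2+o(1)}$, the number of ambiguous clusters on each side tends to infinity in probability.

Given the data, the marks are independent. In an ambiguous cluster, each value of the mark has probability at least $1/6$. Form $J$ disjoint left–right pairs of ambiguous clusters. By (4), a band narrower than $2\delta$ excludes, for each pair, either $\beta_i=\beta'_j=0$ or $\beta_i=\beta'_j=1$. Its conditional coverage is at most $(35/36)^J$. As $J\to\infty$ in probability, the average coverage tends to zero. ∎

### A.5. The simultaneous upper bound

We return to $\tau=1$, in which units the required width is $\kappa=2+\sqrt2$. We need two lemmas.

**Lemma 5 (Counts).** *Let each of $f_1,\dots,f_p$ have the form $c-Y_i$ or $c+Y_j-Y_i$, with its own constant $c\in[-\infty,\infty)$. Suppose each rank occurs at most twice in the family. Put $n(t)=\#\{l:f_l\le t\}$. With probability at least $1-2m^{-4}$,*
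$$n(0)\le2\,\mathbb En(\eta)+C,\qquad \mathbb En(0)\le2n(\eta)+C. \tag{13}$$

*Proof.* Let $\psi$ equal one on $[-\infty,0]$, equal zero on $[\eta,\infty)$, and be linear between. The function $H=\{\sum_l\psi(f_l)^2\}^{1/2}$ is $(2/\eta)$-Lipschitz in $Y$, and $n(0)\le H^2\le n(\eta)$. By (6), $\operatorname{var}H\le C$, and $|H-\mathbb EH|\le4/\eta$ with the stated probability. Squaring gives (13). ∎

**Lemma 6 (An inequality).** *Let $u_l,v_l,a_l\in[0,1]$ for $l=1,2$, and let $s\ge0$. Put $S=u_1^2+u_2^2$, $A=a_1+a_2$ and $g_l=u_l+v_l-s-\sqrt{a_l}$. Suppose that, for $l=1,2$,*
$$u_l^2\le1-a_l,\qquad v_1^2+v_2^2\le1+A,\qquad v_l^2\le2-S+(1-A-g_l^2/2)_+ . \tag{14}$$
*Then $u_1+u_2+v_1+v_2-s\le\kappa$.*

*Proof.* Suppose not. Then $u_1+u_2>\sqrt2$, so $S>1$ and $A\le2-S<1$. By Cauchy–Schwarz,
$$\kappa+s<2(S+1+A)^{1/2}\le2\sqrt3 .$$
Hence $s<0.05$ and $S+A>1.9$. Also $g_1+g_2>3.36-\sqrt{2A}$, whereas
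$$\sqrt{2A}+2\sqrt{2(1-A)}\le\sqrt{10}<3.36 .$$
By symmetry we may assume $g_2>\sqrt{2(1-A)}$. Then (14) gives $v_2^2\le2-S$.

It follows that $u_1+u_2+v_2\le\sqrt6$, and so $v_1>0.96$. It also follows that $u_2+v_2\le(4-2u_1^2)^{1/2}$. The function $x+(4-2x^2)^{1/2}$ is below $2.38<\kappa-1$ on $[0,1/2]$, so $u_1>1/2$. Therefore $u_2+v_2<1.871$ and $\sqrt{a_1}<0.867$, which gives
$$g_1>\kappa-1.871-0.867>0.67 .$$

If the positive part in (14) were nonzero for $l=1$, we would have $v_1^2\le3-S-A-g_1^2/2<0.88$. This contradicts $v_1>0.96$. Hence $v_1^2\le2-S$ as well, and
$$u_1+u_2+v_1+v_2\le\sqrt{2S}+2\sqrt{2-S}.$$
The right side decreases on $[1,2]$ and equals $\kappa$ at $S=1$, a contradiction. ∎

*Proof of the upper bound in Theorem 4.* For each sorted $\theta$ we construct an acceptance event of probability $1-o(1)$. We then show that any two accepted vectors have close profiles. The parameters $a,b\in[0,1]$ and $g\in[\eta,3]$ range over multiples of $\eta$.

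**Step 1: exposed ranks.** Put $K=\lceil4/\eta^2\rceil$. Set $\xi_j=-\infty$ for $j<1$ and $\xi_j=\infty$ for $j>m$. For $\ell=1,\dots,4$, let $P_\ell(a)$ consist of the ranks $j$ such that
$$\xi_{j+2\ell K}-\xi_{j-2\ell K}\ge(20-4\ell)\eta,\qquad \#\{l:|\theta_l-\theta_j|\le1+4\ell\}\ge m^a .$$
At most $16K$ members of $P_\ell(a)$ have $\xi_j$ in any interval of length $\eta$, since otherwise the middle one would violate the first condition. By (9), at most $C$ members have $\theta_j$ in any interval of length $34$. Counting neighbours now gives
$$|P_\ell(a)|\le Cm^{1-a}. \tag{15}$$

**Step 2: short blocks and degrees.** Fix $a,b,g$. For $1\le h<m$, define
$$H_{\ell,h}=\{(i,j)\in P_\ell(a)\times P_\ell(b):j-i=h\},\qquad B_h=m^\eta\{1+|H_{4,h}|\,m^{-(g-\eta)^2/2}\}.$$
If $|H_{2,h}|\le B_h$, set $T_h=\infty$. Otherwise, since spacings have no atoms, we can choose a finite $T_h$ with
$$\sum_{(i,j)\in H_{2,h}}\mathbb P(Y_j-Y_i\le T_h)=B_h .$$
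For $j\in P_2(b)$, define the degree
$$d_j=\sum_{i\in P_2(a),\ i<j}\mathbb P(\xi_j-Y_i\le T_{j-i}-\eta).$$
These quantities depend on $\theta$ but not on the data. We claim that
$$\sum_jd_j\le Cm^\eta\{m+m^{2-a-b-(g-\eta)^2/2}\}. \tag{16}$$

By Step 1, pairs with $\theta_j-\theta_i\le8$ contribute at most $Cm$. For any other pair, split the observations according to whether their means exceed $(\theta_i+\theta_j)/2$. With probability at least $1-m^{-3}$, all errors are at most $2$ in absolute value. On that event, $Y_i$ and $Y_j$ equal fixed order statistics of the two independent groups. Also $\mathbb P(Y_j\le\xi_j+\eta)\ge1/2$ by (6). Hence
$$\mathbb P(Y_j-Y_i\le T_{j-i})\ge\tfrac12\mathbb P(\xi_j-Y_i\le T_{j-i}-\eta)-3m^{-3}.$$
Summing gives $\sum_jd_j\le Cm+2\sum_hB_h$, and (15) yields (16).

**Step 3: acceptance.** Impose the following conditions for all $a,b,g$.

- **(C1)** For all $j$: $|Y_j-\theta_j|\le1$, $|Y_j-\xi_j|\le1+\eta$, and $\xi_{j-K}-\eta\le Y_j\le\xi_{j+K}+\eta$.
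- **(C2)** For $j\in P_1(b)$: $(Y_j-\xi_j)^2\le1-b+\eta$.
- **(C3)** For $j\in P_1(b)$, list the ranks $i<j$ in $P_1(a)$ by increasing slack $\xi_j-\xi_i-r_{j-i}$, breaking ties by rank. If $i$ has position $D$ in the list, then
$$(Y_i-\xi_i)^2+(Y_j-\xi_j)^2\le1-b+\lg D+\eta .$$
- **(C4)** For each $h$, the first pair $(i,j)$ with $j-i=h$ and $\theta_j-\theta_i=r_h$ satisfies
$$(\theta_i-Y_i)_+^2+(Y_j-\theta_j)_+^2\le1+\lg M_i+\lg M_j+\eta .$$
- **(C5)** For $j\in P_2(b)$ with $d_j>0$: $(Y_j-\theta_j)_+^2\le\lg(M_j\sum_ld_l/d_j)+\eta$.
- **(C6)** The inequalities (13) hold for each of these families:
  - (i) $\xi_i-\eta-Y_i$, over any initial segment of a list in (C3);
  - (ii) $Y_j-Y_i-T_h$, over $H_{2,h}$, for each $h$;
  - (iii) $Y_j-Y_i-r_h+g$, over $H_{3,h}$, for each $h$;
  - (iv) $\xi_j-Y_i-T_{j-i}+2\eta$, over $i\in P_2(a)$ with $i<j$, for each $j\in P_2(b)$.

Accept $\theta$ if these conditions hold for $(\theta,X)$ and also for $(-\theta,-X)$ after sorting. The true vector is accepted with probability $1-o(1)$, as we now check.

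For (C1), use (5) and (6). Its last part follows by applying (6) to averages of $K+1$ consecutive order statistics, which are $(K+1)^{-1/2}$-Lipschitz. Condition (C2) follows from (6) and (15).

For (C3), apply (6) to a fixed finite net of unit linear combinations of $Y_i$ and $Y_j$. Each pair fails with probability at most $Cm^{b-1-\eta/2}/D$, and the total is at most $Cm^{-\eta/2}\log m$.

For (C4), work on (C1) and round both deviations down to multiples of $\eta/8$. By (7) and (8), each $h$ fails with probability at most $Cm^{-1-\eta/2}$.

Condition (C5) fails with probability at most $Cm^{-\eta}$ by (7). Finally, (C6) involves at most $Cm^2$ applications of Lemma 5.

**Step 4: two accepted vectors.** Fix $\varepsilon>0$ and take $\eta<\varepsilon/2$. Suppose that $\theta$ and $\theta'$ are accepted at the same data, and that $r'_h-r_h\ge\kappa+\varepsilon$ for some $h$. Primes denote quantities computed under $\theta'$.

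By (C1), $|\theta_j-\theta'_j|\le2$ and $\xi'_{j-2K}-2\eta\le\xi_j\le\xi'_{j+2K}+2\eta$, and likewise with the roles reversed. Therefore
$$P_\ell(a)\subseteq P'_{\ell+1}(a),\qquad P'_\ell(a)\subseteq P_{\ell+1}(a)\qquad(\ell\le3). \tag{17}$$

Let $(i,j)$ be the pair in (C4) for $\theta$ and $h$. Let $a=a_1$ and $b=a_2$ be $\lg M_i$ and $\lg M_j$, rounded down to multiples of $\eta$. Put
$$u_1=Y_i-\xi'_i,\quad u_2=\xi'_j-Y_j,\quad v_1=\theta_i-Y_i,\quad v_2=Y_j-\theta_j,\quad s=\xi'_j-\xi'_i-r'_h,$$
and define $S,A,g_1,g_2$ as in Lemma 6. Lemma 2 gives $s\ge0$, and
$$u_1+u_2+v_1+v_2-s=r'_h-r_h\ge\kappa+\varepsilon. \tag{18}$$
By (C1), $u_l\le1+\eta$ and $v_l\le1$. Hence all four deviations exceed $0.4$, while $S>1+\varepsilon$ and $0.4<g_l<3$.

Condition (C1) for $\theta'$ gives $\xi'_j-\xi'_{j-K}\ge u_2-\eta\ge16\eta$. Moreover, at least $M_j$ entries of $\theta'$ lie within distance $5$ of $\theta'_j$. Thus $j\in P'_1(b)$, and similarly $i\in P'_1(a)$. Now (C2) for $\theta'$ and (C4) for $\theta$ give the first two inequalities in (14), with error at most $3\eta$.

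**Step 5: the third inequality.** Let $g$ be the largest multiple of $\eta$ not exceeding $g_2-\sqrt\eta-6\eta$. Use the thresholds and degrees of $\theta$ for this triple $(a,b,g)$. We first show that
$$T_t>r'_t-g-\eta\quad\text{for every }t. \tag{19}$$
If this fails at $t$, then $T_t$ is finite. By (C6)(ii) for $\theta$, at least $(B_t-C)/2$ pairs in $H_{2,t}$ have observed spacing at most $r'_t-g$. By (17), $H_{2,t}\subseteq H'_{3,t}\subseteq H_{4,t}$. Condition (C6)(iii) for $\theta'$, together with Lemma 2 and (6), bounds the number of such pairs by
$$2|H_{4,t}|\,m^{-(g-\eta)^2/2}+C\le Cm^{-\eta}B_t .$$
Since $B_t\ge m^\eta$, this is impossible for large $m$. So (19) holds.

Let $D$ be the position of $i$ in the list for $j$ under $\theta'$. By (C3),
$$\lg D\ge S-1+b-\eta\ge\varepsilon/2. \tag{20}$$
The first $D$ ranks in that list have slack at most $s$. By (C6)(i) for $\theta'$ and (6), at least $D/3$ of these ranks $l$ satisfy $Y_l\ge\xi'_l-2\eta$. For each of them, (9) and (19) give
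$$\begin{aligned}
\xi_j-Y_l&\le(\xi_j-\theta_j)-u_2-v_2+r'_{j-l}+s+2\eta\\
&\le r'_{j-l}-g_2+\sqrt\eta+3\eta\ \le\ r'_{j-l}-g-3\eta\ \le\ T_{j-l}-2\eta .
\end{aligned}$$
By (17), these ranks lie in $P_2(a)$, and $j\in P_2(b)$. Condition (C6)(iv) for $\theta$ therefore gives $D/3\le2d_j+C$. Hence $d_j\ge D/7$ for large $m$. Substituting this, (16) and (20) into (C5), we obtain
$$\begin{aligned}
v_2^2&\le b+\max(1,\,2-A-g_2^2/2)-(S-1+b)+O(\sqrt\eta)\\
&=2-S+(1-A-g_2^2/2)_++O(\sqrt\eta).
\end{aligned}$$
The implied constant is absolute once $m$ is large in terms of $\eta$. The reflected conditions give the corresponding bound for $v_1$.

**Step 6: inversion.** We have shown that (18) implies (14) up to an error $O(\sqrt\eta)$. All the variables are bounded. If such approximate solutions existed for arbitrarily small $\eta$, a limit point would contradict Lemma 6. Thus, for some fixed $\eta$ and all large $m$, any two accepted vectors satisfy
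$$\max_h|r'_h-r_h|<\kappa+\varepsilon .$$

To ensure measurability, invert the tests only over sorted vectors in $m^{-2}\mathbb Z^m$. For each $h$, report the closed interval spanned by the accepted values of $r_h$, enlarged by $2m^{-2}$ on each side. Report $\{0\}$ if no vector is accepted, and also for $q\le1/m$. Rounding $\theta$ to the lattice changes each $r_h$ by at most $2m^{-2}$ and changes the law of $X$ by $o(1)$ in total variation.

The band therefore has coverage $1-o(1)$ uniformly in $\theta$, and width at most $\kappa+\varepsilon+4m^{-2}$. In the original units, $\kappa\tau=(2+2\sqrt2)\sigma(\log m)^{1/2}$. As $\varepsilon$ is arbitrary, the proof is complete. ∎
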